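# The Price of Reducing Dueling Bandits to Cardinal Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much harder a bandit problem can become when cardinal rewards are replaced by pairwise comparisons. The usual assumption is that comparisons pass through a known link function whose slope is bounded above and below, so that utility differences are about as easy to estimate from duels as from rewards. We show that this assumption does not preserve regret. There are a link with slope arbitrarily close to that of the logit link, and a class of utility functions, for which cardinal regret is $\tilde O(\sqrt T)$ while every dueling strategy has regret $\Omega(T^{2/3})$. The price depends on the smoothness $s\in[1,2]$ of the link: cardinal regret $\sqrt T$ becomes $T^{(s+1)/(3s)}$ in the worst case, and a black-box reduction attains this rate up to logarithms. We find the exact exponent for every polynomial cardinal rate.

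## 1 Introduction

Users of an online system tell us which of two options they prefer more reliably than they tell us what either is worth. Most bandit algorithms, however, expect a numerical reward. One would like to convert these algorithms to comparison feedback once and for all, whatever structure they exploit.

Ailon, Karnin and Joachims (2014) began this program for the **Utility-Based Dueling Bandits Problem (UBDB)**. Each arm $x\in X$ has an unknown utility $\mu(x)\in[0,1]$. In round $t$ the learner displays two arms $x_t,y_t$, earns their average utility, and sees only the winner of a duel:
$$\Pr[y_t\text{ wins}]=\psi\big(\mu(y_t)-\mu(x_t)\big).$$
Here $\psi$ is a known *link function*. For the linear link, their reduction **Doubler** turns any stochastic Multi-Armed Bandit (MAB) algorithm with regret $O(T^\alpha)$, $\alpha>0$, into a dueling strategy with regret $O(T^\alpha)$. For structured arm sets they left other links open.

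It is natural to expect the same for every link with slope bounded above and below, since $O(\varepsilon^{-2})$ duels then measure any utility difference to accuracy $\varepsilon$. This paper shows that the expectation is false and finds what replaces it.

**Main results.** Let $s\in[1,2]$ be the smoothness of the link. The case $s=1$ requires only the slope bounds, and $s=2$ requires a Lipschitz derivative. For a cardinal regret exponent $\alpha$, put
$$\rho=\min\Big\{\frac1{2s},\frac{\alpha}{2s-1}\Big\},\qquad \gamma=(2-s)\rho,\qquad \beta(s,\alpha)=\frac{\alpha+\gamma}{1+\gamma}. \tag{1.1}$$

Section 3 gives a black-box reduction, valid for any arm set, that turns cardinal regret $\tilde O(T^\alpha)$ into dueling regret $\tilde O(T^{\beta})$. For $\alpha\ge1/2$ the cardinal bound need only hold in expectation. For smaller $\alpha$ it must hold with high probability.

Section 4 contains our main result: for all $s\in[1,2]$ and $\alpha\in(0,1)$, the exponent $\beta$ is optimal. The lower bound holds for every dueling strategy, whether or not it is a reduction.

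| Cardinal regret | Dueling, $s=1$ | Dueling, $1<s<2$ | Dueling, $s=2$ |
|---|---|---|---|
| $T^{1/2}$ | $T^{2/3}$ | $T^{(s+1)/(3s)}$ | $T^{1/2}$ |
| $T^{\alpha}$ | $T^{\min\{2\alpha/(1+\alpha),\,(1+2\alpha)/3\}}$ | $T^{\beta(s,\alpha)}$ | $T^{\alpha}$ |

Thus $s=2$ is exactly the smoothness that guarantees the transfer of regret exponents. The linear, logit and probit links have it. In contrast, a generic continuously differentiable link has the worst exponent permitted by the table. We also show that the gap can go the other way, with duels polynomially better than binary rewards.

**Contributions in relation to previous work.** The closest general reduction for regret is Doubler, whose epoch structure we use. Zimmert and Seldin (2021) and Saha and Gaillard (2022) obtain strong guarantees for finitely many arms from black boxes that also handle adversarial rewards. Other work designs dueling algorithms directly, for linear utilities (Saha, 2021; Di et al., 2024) or for general classes under the logit link (Ben Yahmed et al., 2026).

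Wang, Liu and Jin (2023) reduce preference-based reinforcement learning to reward-based learning for known links with slope bounded below. Their number of comparisons depends on the eluder dimension of the class and on the black box's tolerance to errors. Our lower bound shows that, for regret, slope bounds alone cannot give a nearly lossless reduction.

Our reduction uses an approximate Bernoulli factory (Keane and O'Brien, 1994), built from randomized multilevel differences as in Blanchet and Glynn (2015). Dughmi et al. (2017) used factories for black-box reductions in mechanism design. The relation between smoothness and the running time of a factory is due to Nacu and Peres (2005) and Holtz, Nazarov and Peres (2011). Their converse results concern the simulation of one coin, and do not constrain a learner that never attempts such a simulation.

Our hard class adapts the approximate-address problems of Gavinsky et al. (2019) and Ben-David and Blais (2020), which are counterexamples to composition in randomized query complexity. Matching moments of two priors is also a classical idea (Lepski et al., 1999). The new step is a link that makes the moments match against every possible opponent at once, while they differ under cardinal feedback.

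## 2 Definitions

A *class* $\mathcal F$ is a set of functions $\mu:X\to[0,1]$, each attaining its maximum. Let $\Delta(x)=\max\mu-\mu(x)$. The learner knows the class, the link and the horizon. The UBDB regret is
$$R^{\rm av}(T)=\sum_{t=1}^T\frac{\Delta(x_t)+\Delta(y_t)}2 .$$
We take utilities to be deterministic, as Ailon et al. do when discussing nonlinear links. The notation $\tilde O$ hides powers of the logarithm of the horizon.

**Definition 2.1.** A *link* is a function $\psi:[-1,1]\to[0,1]$ with $\psi(-\delta)=1-\psi(\delta)$. It is *$s$-regular*, with constant $L\ge1$, if
$$(u-v)/L\le\psi(u)-\psi(v)\le L(u-v)\qquad\text{for all }u>v,$$
and, when $s>1$, it is differentiable with $|\psi'(u)-\psi'(v)|\le L|u-v|^{s-1}$.

In the *cardinal game*, pulling arm $y$ returns an independent Bernoulli reward with mean
$$\frac12+\frac{\mu(y)-v}{4}, \tag{2.1}$$
where $v\in[0,1]$ is a fixed unknown *baseline*. The regret after $n$ steps is $\sum_{t\le n}\Delta(y_t)$. The baseline makes the comparison fair, since duels reveal only differences. The black box inside Doubler faces the same game with slope $1/2$. We use $1/4$ to keep the means away from $0$ and $1$.

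Following Ailon et al., we call a cardinal algorithm a Singleton Bandit Machine (SBM). It is accessed through $\mathrm{reset}$, $\mathrm{advance}$ (name the next arm) and $\mathrm{feedback}$ (receive its reward).

**Definition 2.2.** A class $\mathcal F$ has *cardinal rate* $\alpha$ if for every $n\ge3$ some SBM has $n$-step regret $\tilde O(n^\alpha)$ with probability at least $1-n^{-4}$, uniformly over $\mu\in\mathcal F$ and $v\in[0,1]$.

**Observation 2.3.** For $\alpha\ge1/2$, Definition 2.2 is equivalent to requiring expected regret $\tilde O(n^\alpha)$.

The proof, a standard amplification argument, is in Appendix A.

### 2.1 Bernoulli Factories: A Short Review

A Bernoulli factory for $f$ tosses a coin of unknown bias $p$ and returns a bit of bias exactly $f(p)$. We need one published result.

**Lemma 2.4** (Nacu and Peres, 2005, Theorem 2 and Proposition 21). *Let $I\subset(0,1)$ be a closed interval and let $f:I\to(0,1)$ be real analytic. There is a factory for $f$ whose number of tosses has exponential tails, uniformly over $p\in I$. In particular, its expected number of tosses is at most a constant $\kappa$.*

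## 3 UBDB Strategy for Regular Links

Fix an $s$-regular link. We want to turn duels between $x$ and $y$ into a reward of the form (2.1) with $v=\mu(x)$. If $y$ wins with probability $p$, the desired mean is
$$f(p)=\tfrac12+\tfrac14\psi^{-1}(p).$$

Extend $f$ from $[\psi(-1),\psi(1)]$ to $[0,1]$, keeping $f(1-p)=1-f(p)$. For $s=1$, extend it by constants. For $s>1$, let its derivative fall linearly to zero over a length $1/(5L)$ and stay zero afterwards. Then $f$ takes values in $[1/5,4/5]$. For some $K\ge1$ depending only on $L$, it is $K$-Lipschitz and
$$|f'(p)-f'(q)|\le K|p-q|^{s-1}\quad\text{for almost all }p,q. \tag{3.1}$$

Applying $f$ to the winning frequency in $h^{-2}$ duels gives bias $O(h^s)$. We can get the same bias from about $h^{s-2}$ duels on average, by starting with a crude estimate and refining it only rarely.

Given $n\ge3$ and $h\in[n^{-1/2},1]$, set
$$a_j=K\big(4\cdot2^{-j}\ln n\big)^{s/2}.$$
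Let $j_0\ge0$ be the least integer with $\sum_{j>j_0}5a_j\le1$. Let $J\ge j_0$ be the least integer with $2^J\ge h^{-2}$.

> **Algorithm 1** ($\mathrm{Rate}(x,y)$): one reward from duels.
>
> 1. Play $(x,y)$ for $\lceil h^{s-2}\rceil$ rounds and ignore the outcomes.
> 2. Play $(x,y)$ for $2^{j_0}$ rounds. Set $Y\leftarrow f(\text{fraction won by }y)$.
> 3. Select level $j\in\{j_0+1,\dots,J\}$ with probability $5a_j$. With the remaining probability, go to line 6.
> 4. Play two batches of $2^{j-1}$ duels, with winning fractions $p',p''$. Set $Z_j\leftarrow f\big(\frac{p'+p''}2\big)-\frac{f(p')+f(p'')}2$.
> 5. Clip $Z_j$ to $[-a_j,a_j]$, divide by $5a_j$, and add the result to $Y$.
> 6. Return a Bernoulli bit with mean $Y$.

Line 5 changes $Y$ by at most $1/5$, so $Y\in[0,1]$. Line 1 only limits the number of calls that fit in the horizon.

**Lemma 3.1.** *Let $\delta=\mu(y)-\mu(x)$. Algorithm 1 plays $O(h^{s-2}\ln^2n)$ duels in expectation. The mean of its output differs from $\frac12+\frac\delta4$ by*
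$$O\big(h^{s-1}\min\{h,|\delta|\}+1/n\big).$$

The bias is smaller when the two arms are close. This lets us charge the bias to the regret of the black box, and accounts for the second term in the minimum in (1.1).

> **Algorithm 2:** Doubler for a regular link.
>
> 1. Let $\mathcal L$ consist of one arbitrary arm.
> 2. For $i=0,\dots,\lfloor\log_2n\rfloor$:
>    - Call $\mathrm{reset}(S)$.
>    - Repeat $2^i$ times: set $y\leftarrow\mathrm{advance}(S)$, draw $x$ uniformly from $\mathcal L$, and call $\mathrm{feedback}(S,\mathrm{Rate}(x,y))$.
>    - Replace $\mathcal L$ by the multiset of these $2^i$ arms $y$.

**Theorem 3.2.** *Let $\psi$ be $s$-regular, $n\ge3$ and $R\ge1$. Suppose that on $\mu$, for every baseline, the SBM $S$ has $n$-step regret at most $R$ with probability at least $1-n^{-4}$. Set*
$$h=\max\{n^{-1/(2s)},R^{-1/(2s-1)}\},\qquad m=h^{s-2}.$$
*Then Algorithm 2 plays at least $mn$ duels, and its total expected regret is $O(mR\ln^3n)$. The constant depends only on $L$.*

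Lemma 3.1 and Theorem 3.2 are proved in Appendix B.

**Corollary 3.3.** *If $\mathcal F$ has cardinal rate $\alpha\in[0,1)$ and $\psi$ is $s$-regular, then UBDB on $\mathcal F$ admits expected regret $\tilde O(T^{\beta(s,\alpha)})$.*

Indeed, take $n=\lceil T^{1/(1+\gamma)}\rceil+2$ and $n^\alpha\le R=\tilde O(n^\alpha)$. Then $n^\gamma\le m=\tilde O(n^\gamma)$, so $mn\ge T$ and $mR=\tilde O(T^\beta)$. In particular, polylogarithmic high-probability regret remains polylogarithmic under every link with slope bounded above and below.

## 4 A Matching Lower Bound

**Theorem 4.1.** *Let $s\in[1,2]$, $\alpha\in(0,1)$ and $\lambda>0$. Let $\psi_0$ be a real analytic link with positive derivative, such as the linear, logit or probit link. There are an $s$-regular link $\psi$, satisfying $|\psi'/\psi_0'-1|\le\lambda$ away from the origin, and a class $\mathcal F$ on a countable arm set, such that:*

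*(a) $\mathcal F$ has cardinal rate $\alpha$;*

*(b) for all sufficiently large $T$, every UBDB strategy under $\psi$ has $\mathbb E R^{\rm av}(T)=\Omega(T^{\beta(s,\alpha)})$ on some $\mu\in\mathcal F$.*

By Corollary 3.3, the same class has dueling regret $\tilde O(T^\alpha)$ under $\psi_0$. Changing the slope of the logit link by at most one percent can therefore raise the regret from $\tilde O(\sqrt T)$ to $\Omega(T^{2/3})$, even though the learner knows the new link.

**The link.** Fix an odd, infinitely differentiable function $W$ that vanishes unless $3/2<|u|<9/2$, equals $-1$ on $[7/4,9/4]$, and equals $1$ on $[11/4,17/4]$. Take $0<c\le\min\{1/4,1/(2\|W'\|_\infty)\}$. For each *scale* $k\ge2$, put $h_k=8^{-k}$ and $\eta_k=ch_k^s$. Define
$$w(\delta)=\sum_{k\ge2}\eta_kW(\delta/h_k),\qquad \psi(\delta)=\psi_0\big(\delta-w(\delta)\big). \tag{4.1}$$

**The class.** With $\sigma=1/32$, put
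$$n_k=h_k^{-1/\rho},\qquad \varepsilon_k=\tfrac12n_k^{\alpha-1},\qquad N_k=\lceil k^2\eta_k^{-2}\rceil,\qquad D_k=\sigma\eta_kN_k .$$
There is a default arm $o$. For each scale $k$ there are $N_k$ *probes*, and one *cell* for each $z\in\{\pm1\}^{N_k}$.

An instance has one active scale $k$, whose subscript we omit, and a vector $\theta\in\{h,\,4h+\eta,\,6h\}^N$. Its hidden signs are $b_i=1$ if $\theta_i=4h+\eta$, and $b_i=-1$ otherwise. The utilities are as follows.

- Probe $i$ of the active scale has utility $1/2-\theta_i$.
- A cell $z$ of the active scale is *good* if $\langle z,b\rangle\ge D$. Good cells have utility $1/2+\varepsilon$.
- All other arms have utility $1/2$.

The cell $z=b$ is always good. The class $\mathcal F$ consists of the instances, at all scales, that satisfy
$$\sum_{i=1}^N b_i\,g(\theta_i)\ge2D,\qquad\text{where } g(\theta)=\theta/4. \tag{4.2}$$

The proof is in Appendix C, and its idea is as follows. To find a good cell, the learner must guess the hidden signs with an average advantage of order $\eta$. Suppose a probe with $b_i=-1$ has $\theta_i=h$ or $6h$ with probabilities $2/5$ and $3/5$, so that its mean is $4h$. A probe with $b_i=1$ differs from this mean by $\eta$, and one cardinal pull gives the required advantage.

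The link erases exactly this difference, against every opponent other than a good cell. What remains is a difference in variance, from which $\tau$ duels extract an advantage of only $O(h^2\tau)$. The dueling learner thus needs about $\eta/h^2\asymp h^{s-2}$ duels per probe, which is the cost of Algorithm 1.

The link (4.1) is designed for the purpose, but its behavior is typical among continuously differentiable links.

**Corollary 4.2.** *Fix $\alpha\in(0,1)$. In the space of $C^1$ links with positive derivative, with the $C^1$ norm, a countable intersection of dense open sets consists of links with the following property. For every $\beta'<\beta(1,\alpha)$, some class of cardinal rate $\alpha$ has minimax dueling regret above $T^{\beta'}$ for infinitely many $T$.*

The two kinds of feedback can also exchange roles.

**Theorem 4.3.** *For the link of Theorem 4.1, there is a class with expected dueling regret $\tilde O(T^\alpha)$ and minimax cardinal regret $\Omega(T^{\beta(s,\alpha)})$, even when the baseline is known to be $1/2$.*

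Both statements are proved in Appendix D.

## 5 Notes

**Smooth links.** At a given horizon, the lower bound uses only one term of the sum in (4.1). Keeping that term alone gives an infinitely differentiable link with the same slope bounds and the same lower bound at that horizon. So even among smooth links, no guarantee that depends only on the slope bounds can improve on $\beta(1,\alpha)$.

**Divergences do not determine regret.** Let $\psi_0$ be the logit link, and consider UBDB on $\mathcal F$ under $\psi_0$ and under $\psi$. The two games have the same actions and losses. For any duel and any two instances, the Hellinger distances between the outcome distributions in the two games agree up to a constant factor. Yet for $s<2$ the regret exponents differ. This is consistent with the general theory of Foster et al. (2021), whose upper bounds also depend on the size of the class.

## 6 Future work

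Our hard instances have exponentially many arms. We do not know whether a polynomial gap is possible with polynomially many. We also determined the worst exponent within each smoothness class, and not the exponent of each individual link. Some rough links may be harmless, because the learner can choose opponents that avoid their irregularities. Finally, the case $\alpha<1/2$ is open when the cardinal guarantee holds only in expectation.

## References

- N. Ailon, Z. Karnin, T. Joachims. Reducing dueling bandits to cardinal bandits. *ICML*, 2014.
- S. Ben-David, E. Blais. A tight composition theorem for the randomized query complexity of partial functions. *FOCS*, 2020.
- A. Ben Yahmed, M. Abeille, C. Calauzènes. On the complexity of preference-based bandits. arXiv:2609.39351, 2026.
- J. Blanchet, P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*, 2015.
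- Q. Di, J. He, Q. Gu. Nearly optimal algorithms for contextual dueling bandits from adversarial feedback. arXiv:2404.10776, 2024.
- S. Dughmi, J. Hartline, R. Kleinberg, R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. *STOC*, 2017.
- D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- D. Gavinsky, T. Lee, M. Santha, S. Sanyal. A composition theorem for randomized query complexity via max-conflict complexity. *ICALP*, 2019.
- O. Holtz, F. Nazarov, Y. Peres. New coins from old, smoothly. *Constructive Approximation* 33, 2011.
- M. Keane, G. O'Brien. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation* 4, 1994.
- O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 1999.
- Ş. Nacu, Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability* 15, 2005.
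- A. Saha. Optimal algorithms for stochastic contextual preference bandits. *NeurIPS*, 2021.
- A. Saha, P. Gaillard. Versatile dueling bandits: Best-of-both-world analyses for online learning from preferences. arXiv:2202.06694, 2022.
- Y. Wang, Q. Liu, C. Jin. Is RLHF more difficult than standard RL? A theoretical perspective. *NeurIPS*, 2023.
- J. Zimmert, Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR* 22, 2021.

## Appendix A. Proof of Observation 2.3

Regret is at most $n$, so the high-probability bound implies the expected one.

Conversely, suppose an SBM has expected $n$-step regret at most $R$. Put $q=\lceil5\log_2n\rceil$ and $d=2\sqrt{n\ln n}$. Run $q$ independent copies in sweeps, giving each surviving copy one step per sweep. After each sweep, discard every copy whose total reward trails the best survivor's by more than $R/2+2d$. Stop after $n$ pulls in total.

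For the analysis, generate all $q$ independent $n$-step runs in advance. By Markov's inequality, some run has regret at most $2R$, except with probability $2^{-q}\le n^{-5}$.

Let $p^*$ be the largest mean reward. By the maximal Azuma–Hoeffding inequality, except with probability $2qn^{-8}\le n^{-5}$, every run at every time $t\le n$ has total reward within $d$ of $tp^*-\frac14(\text{its regret so far})$.

On these two events, the good copy has reward at least $tp^*-R/2-d$ and no copy exceeds $tp^*+d$. The good copy is therefore never discarded. Any copy surviving sweep $t$ then has reward at least $tp^*-R-3d$, and hence regret at most $4R+16d$. The total regret is at most $q(4R+16d+1)=\tilde O(R+\sqrt n)$. ∎

## Appendix B. Proof of Theorem 3.2

Constants in this appendix depend only on $L$.

**Proof of Lemma 3.1.** Let $p=\psi(\delta)$ and $B_M(p)=\mathbb Ef(\mathrm{Bin}(M,p)/M)$. Line 2 gives an estimate with mean $B_{2^{j_0}}(p)$, and $\mathbb EZ_j=B_{2^j}(p)-B_{2^{j-1}}(p)$. Without clipping, $Y$ would therefore have mean $B_{2^J}(p)$.

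Integrating (3.1) gives $|Z_j|\le K|p'-p''|^s$. By Hoeffding's inequality,
$$\Pr[|Z_j|>a_j]\le\Pr\big[|p'-p''|^2>4\cdot2^{-j}\ln n\big]\le2n^{-2}.$$
There are $O(\ln n)$ levels and $|Z_j|\le1$, so clipping changes $\mathbb EY$ by $O(1/n)$.

Let $M=2^J\ge h^{-2}$. For $s=1$ use the Lipschitz bound on $f$. For $s>1$ use a first-order Taylor expansion, whose linear term has mean zero. In both cases,
$$|B_M(p)-f(p)|\le K\,\mathbb E\big|\mathrm{Bin}(M,p)/M-p\big|^s\le Kh^s. \tag{B.1}$$

Differentiating the polynomial $B_M$ gives $B_M'(r)=\mathbb Ef'((V+U)/M)$, where $V\sim\mathrm{Bin}(M-1,r)$ and $U$ is independent and uniform on $[0,1]$. We have $\mathbb E|(V+U)/M-r|\le2/\sqrt M$. By (3.1) and Jensen's inequality, $|B_M'-f'|\le2Kh^{s-1}$ almost everywhere. By symmetry, $B_M(1/2)=f(1/2)$. Since $|p-1/2|\le L|\delta|$,
$$|B_M(p)-f(p)|\le2KLh^{s-1}|\delta|. \tag{B.2}$$
As $f(p)=1/2+\delta/4$, the bias bound follows from (B.1) and (B.2).

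The expected number of duels is
$$\lceil h^{s-2}\rceil+2^{j_0}+\sum_{j_0<j\le J}5a_j2^j .$$
The $a_j$ decay geometrically, so $2^{j_0}=O(\ln n)$. If the sum is nonempty, then $2^J<2h^{-2}$, and each of its $O(\ln n)$ terms is $O(h^{s-2}\ln n)$. ∎

**Proof of Theorem 3.2.** The epochs contain at least $n$ calls to Rate, each playing at least $m$ duels. This proves the first claim.

Let $G_i$ be the sum of $\Delta(y)$ over the $2^i$ arms named by $S$ in epoch $i$. Condition on the history before this epoch, and suppose that $i=0$ or $G_{i-1}\le R$. Let $v$ and $\bar\Delta$ be the averages of $\mu$ and $\Delta$ over $\mathcal L$. Then $2^i\bar\Delta\le2R$.

During the epoch, $S$ faces a stochastic Bernoulli bandit with means $p(y)+e(y)$, where $p(y)=\frac12+\frac{\mu(y)-v}4$. Square the bias bound in Lemma 3.1, use $|\delta|\le\Delta(x)+\Delta(y)$, and average over $x\in\mathcal L$. This gives
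$$e(y)^2=O\big(h^{2s-1}\min\{h,\Delta(y)+\bar\Delta\}+n^{-2}\big).$$

Let $\tau$ be the first step at which the regret of $S$ in the epoch exceeds $R$, or $2^i$ if there is no such step. The regret through step $\tau$ is at most $R+1$. Hence, on every path,
$$\sum_{t\le\tau}e(y_t)^2=O\big(\min\{nh^{2s},Rh^{2s-1}\}+1/n\big)\le C$$
for a constant $C$, by the choice of $h$.

Let $P$ be the law of the run with means $p$. Let $\Lambda_t$ be the likelihood ratio of the actual run to $P$ through step $t$. Since $p(y)\in[1/4,3/4]$,
$$\mathbb E_P[\Lambda_t^2\mid\text{past},y_t]=\Lambda_{t-1}^2\Big(1+\frac{e(y_t)^2}{p(y_t)(1-p(y_t))}\Big)\le\Lambda_{t-1}^2\exp\big(6e(y_t)^2\big).$$
Thus $\Lambda_t^2\exp(-6\sum_{u\le t}e(y_u)^2)$ is a $P$-supermartingale, and $\mathbb E_P\Lambda_\tau^2\le\exp(6C)$. The event $G_i>R$ is determined at time $\tau$ and has $P$-probability at most $n^{-4}$. By Cauchy–Schwarz, its actual conditional probability is at most $\exp(3C)n^{-2}$.

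Summing over the possible first epochs with $G_i>R$, we find that such an epoch exists with probability $O(n^{-2}\ln n)$. Since $G_i\le n$, it follows that $\mathbb EG_i=O(R)$ for all $i$.

The arms $x$ drawn in epoch $i+1$ have expected total gap $2\,\mathbb EG_i$, and the one drawn in epoch $0$ has gap at most $1$. So the expected sum of $\Delta(x)+\Delta(y)$ over all calls is $O(R\ln n)$. Given its pair, each call plays $O(m\ln^2n)$ duels in expectation. Multiplying the two bounds proves the theorem. ∎

## Appendix C. Proof of Theorem 4.1

Constants here may depend on $s,\alpha,c,\sigma$ and $\psi_0$, but not on the scale or the horizon.

By the definition of $\rho$, both $h_k^{1-2s}$ and $2\varepsilon_kh_k^{-2s}$ are at most $n_k^\alpha$, and at least one of them equals $n_k^\alpha$. Therefore
$$h_k^{-2s}(h_k+\varepsilon_k)=\Theta(n_k^\alpha),\qquad N_k(h_k+\varepsilon_k)=\Theta(k^2n_k^\alpha),\qquad h_k^{s-2}=n_k^\gamma. \tag{C.1}$$

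### C.1 Regularity of the link

The terms of $w$ have disjoint supports inside $(-1,1)$. The derivative of term $k$ is at most $c\|W'\|_\infty h_k^{s-1}\le1/2$ in absolute value, and $w$ is continuous at $0$. Thus $\delta\mapsto\delta-w(\delta)$ is an odd bijection of $[-1,1]$ with slopes in $[1/2,3/2]$.

For $s>1$, scaling shows that the derivatives of all terms are $(s-1)$-Hölder with one common constant. At any two points, at most two of these derivatives are nonzero. Their sum is therefore $(s-1)$-Hölder, and it equals $w'$.

It follows that $\psi$ is $s$-regular. Both $w$ and $w'$ are $O(c)$, so a small enough $c$ gives $|\psi'/\psi_0'-1|\le\lambda$ away from $0$.

### C.2 The cardinal strategy

Fix the horizon $n$ and let $k$ be the unknown active scale. The strategy below is cut off after $n$ pulls.

*Finding the scale.* Go through the $O(\ln n)$ scales $j$ with $n_j\le n$ in increasing order. The first probe of scale $j$ has the same utility as $o$ if $j\ne k$, and is worse by at least $h_j$ if $j=k$. Decide between these cases using $O(h_j^{-2}\ln n)$ pulls of each arm, enough that all decisions are correct with probability at least $1-n^{-5}$. Stop at the first scale declared active. If there is none, play $o$ from then on.

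Suppose the decisions are correct. If $n_k>n$, every arm played has gap $\varepsilon_k\le n^{\alpha-1}$, and the regret is at most $n^\alpha$. Otherwise the strategy finds $k$. By (C.1), the regret of the search is $O(h_k^{-2}(h_k+\varepsilon_k)\ln n)=O(n^\alpha\ln n)$.

*Finding a good cell when $\sigma^2k^2\ge10\ln n$.* For each $i$, pull $o$ and probe $i$ once. Let $z_i$ be the first reward minus the second, replacing $0$ by a uniform sign. The $z_i$ are independent, with $\mathbb Ez_i=g(\theta_i)$ for every baseline. By (4.2) and Hoeffding's inequality,
$$\Pr[\langle z,b\rangle<D]\le \exp\big(-D^2/(2N)\big)\le \exp(-\sigma^2k^2/2)\le n^{-5}.$$
These pulls have regret $O(N(h+\varepsilon))=O(n^\alpha\ln^2n)$.

*Finding a good cell when $\sigma^2k^2<10\ln n$.* Estimate each $\theta_i$ to within $h/2$, using $O(h^{-2}\ln n)$ pulls of $o$ and of probe $i$. With probability at least $1-n^{-5}$ this identifies $b$, and we take $z=b$. The number of pulls is $\exp(O(\sqrt{\ln n}))=O(n^\alpha)$.

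In both cases the strategy then plays $z$ until the end. Its regret is $O(n^\alpha\ln^2n)$ with probability at least $1-2n^{-5}\ge1-n^{-4}$. This proves (a).

### C.3 Guessing signs when the means agree

**Lemma C.1.** *Let $(b_i,u_i)$, $i\le N$, be independent pairs, with $b_i$ a uniform sign and $|u_i|\le6h\le1/2$. Suppose that, for a constant $\bar u$,*
$$u_i=\bar u\ \text{ whenever } b_i=1,\qquad \mathbb E[u_i\mid b_i=-1]=\bar u .$$
*Coin $i$ gives independent outcomes in $\{\pm1\}$ with mean $u_i$. A randomized procedure runs for at most $T$ rounds. In each round it names at most two vectors in $\{\pm1\}^N$, and then makes an almost surely finite sequence of adaptively chosen tosses. If its expected total number of tosses is at most $D/(720h^2)$, then*
$$\Pr[\text{some named }z\text{ has }\langle z,b\rangle\ge D]\le\tfrac1{10}+2T\exp\big(-D^2/(8N)\big).$$

*Proof.* Let $\mathcal G_t$ be generated by the procedure's private randomness and all tosses through round $t$. The likelihood of a transcript factors over the coins, so the pairs $(b_i,u_i)$ remain independent given $\mathcal G_t$. Each $M_i(t)=\mathbb E[b_i\mid\mathcal G_t]$ is a martingale with mean zero.

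Let $\xi_1,\dots,\xi_{\tau_i}$ be all the outcomes of coin $i$. For $|x|\le1/2$ we have $x-x^2\le\ln(1+x)\le x$. Hold the outcomes fixed and average over the prior law of $u_i$ given $b_i=-1$. Jensen's inequality gives
$$\ln\mathbb E_{u_i}\prod_{r\le\tau_i}(1+\xi_ru_i)\ \ge\ \sum_{r\le\tau_i}(\xi_r\bar u-36h^2)\ \ge\ \ln\prod_{r\le\tau_i}(1+\xi_r\bar u)-36h^2\tau_i .$$
The posterior odds of $b_i=-1$ against $b_i=1$ are therefore at least $\exp(-36h^2\tau_i)$. Hence, on every path,
$$M_i(T)\le\tanh(18h^2\tau_i)\le18h^2\tau_i .$$

This bound is one-sided, but $M_i(T)$ has mean zero, so
$$\mathbb E\sum_i|M_i(T)|=2\,\mathbb E\sum_i\max\{M_i(T),0\}\le36h^2\,\mathbb E\sum_i\tau_i\le D/20 .$$
The process $\sum_i|M_i(t)|$ is a nonnegative submartingale. By Doob's inequality, it stays below $D/2$ except with probability at most $1/10$.

A vector $z$ named in round $t$ is $\mathcal G_{t-1}$-measurable. When $\sum_i|M_i(t-1)|<D/2$, the conditional mean of $\langle z,b\rangle$ is below $D/2$. Conditional independence and Hoeffding's inequality then bound the conditional probability of $\langle z,b\rangle\ge D$ by $\exp(-D^2/(8N))$. A union bound over at most $2T$ vectors completes the proof. ∎

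### C.4 The dueling lower bound

Given a large $T$, choose the largest $k$ with $n_k^{1+\gamma}\le T$. The sequence $n_k$ is geometric, so $n_k^{1+\gamma}=\Theta(T)$ and $k=\Theta(\ln T)$.

*The prior.* Draw the $\theta_i$ independently, equal to $4h+\eta$, $h$ and $6h$ with probabilities $1/2$, $1/5$ and $3/10$. Then $\mathbb E[b_ig(\theta_i)]=\eta/8\ge3\sigma\eta$ and $|g(\theta_i)|=O(h)$. By Chebyshev's inequality, (4.2) fails with probability $O(h^2/k^2)=o(1)$.

*The decoy game.* Lower the utility of every good cell to $1/2$. Stop this game after round $T$, or after the $Q$-th duel involving an active probe if that comes first. We choose $Q$ below. The real and decoy games can be coupled to agree until a good cell is first displayed.

Every utility in the decoy game is $1/2$ minus one of $0,\ h,\ 4h+\eta,\ 6h$. Since $\eta\le h/4$, the definition of $W$ gives the following values at the six positive differences. No term of $w$ from another scale contributes.

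| $\delta$ | $h$ | $2h-\eta$ | $3h+\eta$ | $4h+\eta$ | $5h$ | $6h$ |
|---|---|---|---|---|---|---|
| $\delta-w(\delta)$ | $h$ | $2h$ | $3h$ | $4h$ | $5h$ | $6h$ |

Let $u(x)\in\{0,h,4h,6h\}$ be the distance of the utility of $x$ below $1/2$, with $4h+\eta$ replaced by $4h$. By the table and the oddness of $w$, for **every** pair of arms in the decoy game,
$$\Pr[y\text{ beats }x]=\psi_0\big(u(x)-u(y)\big). \tag{C.2}$$
The values $u_i$ of the active probes satisfy the hypothesis of Lemma C.1 with $\bar u=4h$, because $\frac25h+\frac35\cdot6h=4h$.

*Simulating duels with coins.* Give each arm $x$ a $\pm1$ coin with mean $u(x)$. Unless $x$ is an active probe, this coin is fair and can be generated privately. For a pair $(x,y)$, choose one side uniformly and toss its coin. Output $1$ if the toss is $+1$ on side $x$ or $-1$ on side $y$, and $0$ otherwise. This bit has bias $\frac12+\frac{u(x)-u(y)}4$.

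Apply Lemma 2.4 to $p\mapsto\psi_0(4p-2)$ on $[3/8,5/8]$. It produces an outcome with law (C.2) from at most $\kappa$ such bits in expectation. The whole stopped decoy game can thus be simulated with at most $\kappa Q$ expected tosses of the probe coins.

*Conclusion.* Take
$$Q=\Big\lfloor\frac{D}{720\,\kappa h^2}\Big\rfloor=\Theta(Nh^{s-2}),$$
and let the named vectors be the active cells that the strategy displays. By Lemma C.1, a good cell is displayed by the time the game stops with probability at most
$$\tfrac1{10}+2T\exp(-\sigma^2k^2/8)=\tfrac1{10}+o(1).$$

So for large $T$, with probability at least $3/4$, the instance belongs to $\mathcal F$ and the real game displays no good cell up to the stopping time. On this event, either all $T$ rounds have regret at least $\varepsilon$, or $Q$ rounds have regret at least $\varepsilon+h/2$. By (C.1),
$$R^{\rm av}(T)\ge\min\{T\varepsilon,\ Q(h+\varepsilon)/2\}=\Omega(n_k^{\alpha+\gamma})=\Omega(T^{\beta}).$$
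Averaging over the prior shows that some $\mu\in\mathcal F$ has expected regret $\Omega(T^\beta)$. This proves (b). ∎

## Appendix D. Proofs of Corollary 4.2 and Theorem 4.3

**Proof of Corollary 4.2.** Fix $\beta'<\beta(1,\alpha)$, and choose $s\in(1,2)$ with $\beta(s,\alpha)>\beta'$. Fix any permitted $c$. The resulting class $\mathcal F$ does not depend on $\psi_0$.

Let $V_T(\psi)$ be the minimax dueling regret on $\mathcal F$ under $\psi$. Coupling the outcomes gives $|V_T(\psi)-V_T(\chi)|\le T^2\|\psi-\chi\|_\infty$. Hence each set
$$U_j=\{\psi:\ V_T(\psi)>T^{\beta'}\text{ for some }T\ge j\}$$
is open.

Polynomial links with positive derivative are dense: shrink $\psi-1/2$ slightly, and approximate its derivative by an even polynomial. Let $\psi_0$ be such a link, and start the sum in (4.1) at $k_0$ instead of $2$. Appendix C.4 still applies for all large $T$, so the resulting link lies in every $U_j$. Since $s>1$, it converges to $\psi_0$ in $C^1$ as $k_0\to\infty$. Thus every $U_j$ is dense.

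Finally, intersect over all $j$ and over a sequence of values $\beta'$ increasing to $\beta(1,\alpha)$. ∎

**Proof of Theorem 4.3.** Use the construction of Section 4 with
$$g(\theta)=2\psi(-\theta)-1,\qquad \sigma=\min\{1,\psi_0'(0)/4\}.$$

The dueling strategy follows Appendix C.2 with $n=T$, making every measurement by duels against $o$. Because $\psi$ is known and its slope is bounded below, the scale tests and the estimates of $\theta_i$ need only a constant factor more samples. In the case $\sigma^2k^2\ge10\ln n$, play one duel per probe, and set $z_i=1$ if the probe wins and $z_i=-1$ otherwise. Then $\mathbb Ez_i=g(\theta_i)$, so the same Hoeffding bound applies. The final arm is displayed on both sides. The expected regret is $O(T^\alpha\ln^2T)$.

For the cardinal lower bound, choose $k$ as in Appendix C.4. Let $b_i$ be a uniform sign. Given $b_i=-1$, let $\theta_i=6h$ with probability $(3+\eta/h)/5$, and $\theta_i=h$ otherwise. The conditional mean of $\theta_i$ is now $4h+\eta$ for both signs.

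Let $u_i$ be as in (C.2). Then $\mathbb E[b_iu_i]=-\eta/2$. Since $\psi_0-1/2$ is odd and analytic, $g(\theta_i)=-2\psi_0'(0)u_i+O(h^3)$. For large $k$, therefore,
$$\mathbb E[b_ig(\theta_i)]=\psi_0'(0)\eta+O(h^3)\ge3\sigma\eta,$$
and (4.2) again holds with probability $1-o(1)$.

In the cardinal decoy game with $v=1/2$, a pull of active probe $i$ is one toss of a $\pm1$ coin with mean $-\theta_i/2$. Every other pull is a fair toss. These coins satisfy the hypothesis of Lemma C.1 with $\bar u=-(4h+\eta)/2$. The conclusion of Appendix C.4 now applies with pulls in place of duels and $\kappa=1$, and gives expected regret $\Omega(T^\beta)$. ∎
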